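# Truthful Estimators with Full Asymptotic Efficiency for Location and Linear Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study estimation from labels reported by self-interested agents, each of whom wants the fitted value at her own point to be close to her true label. The sample median and least absolute deviations (LAD) regression remove the incentive to lie without payments, but their efficiency under Gaussian noise is only $2/\pi$. We show that randomization recovers all of this loss. First, we give a closed-form location estimator that is truthful in expectation and asymptotically equivalent to the sample mean. Second, for linear regression in any fixed dimension, we give one truthful mechanism whose limit law attains the Cramér–Rao bound for every symmetric noise density that is positive at zero and has finite Fisher information. Finally, we determine the asymptotic minimax risk of truthful Gaussian mean estimation under every loss $|\cdot|^q$. It is that of the sample mean for $q<1$ and that of the sample median for $q\ge1$.

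**Keywords:** truthful estimation, mechanism design without money, linear regression, statistical efficiency

## 1 Introduction

Training labels are often supplied by people who are affected by the fitted model. A store manager who reports demand, for instance, gains when the forecast for her store matches her needs. Under least squares she can move the forecast her way by exaggerating. It is therefore desirable to use estimators under which no one gains by lying.

We follow the model of Dekel et al. (2010) and Chen et al. (2018). Agent $i\in\{1,\dots,n\}$ has a public nonzero covariate $X_i\in\mathbb R^p$ and a private label $y_i$. A *mechanism* maps the reported labels to a random vector $\hat\theta(y)\in\mathbb R^p$ with finite mean. There are no payments.

**Definition 1 (Truthfulness).** A mechanism is *truthful* (in expectation) if, for every $i$ and all $y,y'\in\mathbb R^n$ that differ only in coordinate $i$,
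$$\mathbb E|y_i-X_i^{\rm T}\hat\theta(y)|\le\mathbb E|y_i-X_i^{\rm T}\hat\theta(y')|.$$
The expectation is over the coins of the mechanism only. A mechanism is *universally truthful* if it is a mixture, with weights independent of the reports, of deterministic truthful mechanisms.

Thus honesty must be a dominant strategy on every data set. The statistical model enters only when we measure accuracy. We take
$$y_i=X_i^{\rm T}\theta^*+\epsilon_i,\tag{1}$$
where the $\epsilon_i$ are i.i.d. with density $f$. Let $\mathcal F$ be the class of symmetric, absolutely continuous densities with $f(0)>0$ and finite Fisher information $I_f=\int\psi_f^2f$, where $\psi_f=-f'/f$. The *location model* is the case $p=1$, $X_i=1$.

The standard truthful estimator is LAD, which is the sample median in the location model. Its limiting covariance is $\Sigma^{-1}/\{4f(0)^2\}$, where $\Sigma$ is the limiting Gram matrix (Bassett and Koenker, 1978). The Cramér–Rao bound is $\Sigma^{-1}/I_f$. The ratio between the two is $\pi/2$ for Gaussian noise and is unbounded over $\mathcal F$.

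Caragiannis et al. (2016) asked whether the sample median is the best truthful estimator of a population mean. They measured squared error and relied on Moulin's (1980) description of deterministic truthful rules as generalized medians. The lotteries allowed by Definition 1 form a strictly larger class. To our knowledge, it was not known whether any of them has Gaussian efficiency above $2/\pi$. We show that the efficiency can be $1$, and we identify exactly the power losses for which the median remains asymptotically best.

### 1.1 Contributions and Related Works

Our results are as follows.

1. In the location model, a truthful estimator equals the sample mean up to $o_{\mathbb P}(n^{-1/2})$ (Theorem 1). For Gaussian data, no universally truthful estimator can match this (Theorem 2).
2. In linear regression, a single truthful mechanism has the limit law $\mathcal N(0,\Sigma^{-1}/I_f)$ for every $f\in\mathcal F$ (Theorems 3 and 4).
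3. In the location model, no truthful estimator improves on the asymptotic minimax risk of the median under a convex loss (Theorem 2). For Gaussian data, the minimax constant under the loss $|\cdot|^q$ jumps at $q=1$ (Corollary 1).

Efficiency in the first two results has its classical meaning, namely the variance of the limit law. This determines the length of confidence intervals. The third result shows that it cannot in general be strengthened to mean squared error.

Truthful regression was studied by Perote and Perote-Peña (2004) and by Dekel et al. (2010), who proved that LAD with a suitable tie-breaking rule is truthful. Chen et al. (2018) introduced generalized resistant hyperplanes, of which our pilot estimator is a special case. They also asked how well truthful mechanisms approximate the residual sum of squares on worst-case data, and Huang et al. (2026) obtained the optimal deterministic ratio. Lotteries were used for worst-case facility location by Procaccia and Tennenholtz (2013). The closest mechanism to ours is that of Feldman and Wilf (2013), which returns the sample mean with probability $1/2$ and a random report otherwise. It is truthful but not consistent. Other work elicits data with payments (Cai et al., 2015; Kong et al., 2020), which are unavailable here.

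We borrow three techniques. The first is to raise the efficiency of a median-type pilot by a one-step correction with bounded summands (Bickel, 1975; Tu et al., 2021). The second is adaptive estimation with an estimated score (Stone, 1975; Bickel, 1982), which we carry out in the manner of Cox (1985) and Newey (1988). The third is to offset a small gain from lying by a small probability of a strictly truthful outcome (Nissim et al., 2012). The new ingredient is to deliver the correction through a mean-preserving spread of the pilot.

### 1.2 Paper Organization and Notations

Section 2 treats the location model, Section 3 treats linear regression, and Section 4 concludes. The proofs are in Appendices A and B.

We write $|v|$ for the Euclidean norm, $|v|_1$ and $|v|_\infty$ for the $\ell_1$ and $\ell_\infty$ norms, and $\|\cdot\|$ for operator and Hilbert space norms. We put $u_+=\max(u,0)$ and $\log_+u=(\log u)_+$. The order statistics are $y_{(1)}\le\dots\le y_{(n)}$, and $Z$ is a standard normal variable. The symbol $\tilde O_{\mathbb P}(a_n)$ means $O_{\mathbb P}(a_nn^{\varepsilon})$ for every $\varepsilon>0$. The dimension $p$ is fixed throughout.

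## 2 Proposed Methods

This section constructs the location estimator and then states its guarantees and their limits.

### 2.1 Spread Median Estimator

An agent to the right of the estimate wants to move it to the right. If the estimate increases with her report, it seems that she must gain by exaggerating. Yet an efficient estimator of a Gaussian mean has to use the sizes of the observations, and not only their signs.

> *Can an estimator use the size of a report without rewarding its exaggeration?*

**The key idea behind the estimator.** If a lottery lies entirely on one side of an agent's label, her cost depends only on its mean. We may therefore keep the mean at the sample median and move almost all of the probability to a better estimate, balancing it by a small mass elsewhere. The difficulty lies with the agents whose labels fall within the range of the lottery.

To handle them, we design the *cost curve* $C_y(z)=\mathbb E|\hat\theta(y)-z|$ directly. Truthfulness says that $C_y(y_i)\le C_{y'}(y_i)$ whenever $y'$ differs from $y$ only in coordinate $i$. Both this property and convexity in $z$ survive pointwise maxima.

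**A closed-form estimator.** Let $n\ge2$, $k=\lfloor n/2\rfloor$ and $m=y_{(\lceil n/2\rceil)}$. For $\rho\in(0,1)$, put
$$H^-_y(z)=\frac1k\sum_{j\le k}(z-y_{(j)})_+,\qquad H^+_y(z)=\frac1k\sum_{j>n-k}(y_{(j)}-z)_+,$$
$$C_y(z)=\max\big\{|z-m|,\ (1-\rho)H^-_y(z),\ (1-\rho)H^+_y(z)\big\}.\tag{2}$$
This function is convex and piecewise linear, and its slope rises from $-1$ to $1$. The *spread median (SM) estimator* outputs each breakpoint of $C_y$ with probability equal to half the jump of the slope there.

**Remark 1.** The SM estimator is location and scale equivariant, and it can be computed in $O(n\log n)$ time. It needs no estimate of the variance.

### 2.2 Theories for SM Estimator

**Theorem 1 (Truthfulness and asymptotic normality of SM).** The SM estimator is truthful for every $n\ge2$ and $\rho\in(0,1)$. Suppose that the $y_i$ are i.i.d. with mean and median $\theta^*$, finite variance $\sigma^2$, and a density that is continuous and positive at $\theta^*$. If $\rho=\rho_n\to0$, then
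$$\hat\theta=\bar y+o_{\mathbb P}(n^{-1/2}),\qquad\text{and hence}\qquad\sqrt n(\hat\theta-\theta^*)\xrightarrow{d}\mathcal N(0,\sigma^2).$$

Given the data, the SM estimator has mean $m$. By Jensen's inequality, its mean squared error is therefore at least that of the median. The next theorem shows that no truthful estimator escapes this limitation to first order.

**Theorem 2 (Lower bound).** Consider the location model with $f\in\mathcal F$, and let $\ell:[0,\infty)\to[0,\infty)$ be nondecreasing with $\ell(0)=0$. Suppose that either (a) each $\hat\theta_n$ is truthful and $\ell$ is convex, or (b) each $\hat\theta_n$ is universally truthful. Then
$$\lim_{K\to\infty}\liminf_{n\to\infty}\sup_{|\theta|\le K/\sqrt n}\mathbb E_\theta\,\ell\big(\sqrt n|\hat\theta_n-\theta|\big)\ \ge\ \mathbb E\,\ell\Big(\frac{|Z|}{2f(0)}\Big).$$

**Corollary 1 (Minimax risk).** Let $y_i\sim\mathcal N(\theta,1)$ be independent. Then
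$$\lim_{n\to\infty}\ \inf_{\hat\theta\ \rm truthful}\ \sup_{\theta\in\mathbb R}\mathbb E_\theta|\sqrt n(\hat\theta-\theta)|^q=\begin{cases}\mathbb E|Z|^q,&0<q<1,\\ (\pi/2)^{q/2}\,\mathbb E|Z|^q,&q\ge1.\end{cases}$$
Over universally truthful estimators, the limit is $(\pi/2)^{q/2}\mathbb E|Z|^q$ for every $q>0$.

## 3 Application for Truthful Linear Regression

When $p\ge2$, a maximum of cost curves need not come from any lottery over $\theta$. We therefore build the spread explicitly, and call the result the *truthful one-step (TOS) method*.

Write $a_i=X_i/|X_i|$ and $z_i=y_i/|X_i|$. From the public covariates, choose an invertible matrix $U$ with rows $u_1^{\rm T},\dots,u_p^{\rm T}$ and disjoint groups of agents $\mathcal G_1,\dots,\mathcal G_p$, each of odd size $n_0$, such that
$$|U^{-\rm T}(a_i-u_l)|_1\le1/2\qquad\text{for all }i\in\mathcal G_l.\tag{3}$$
Lemma 4 shows that this is possible under standard design conditions. The *pilot* $b$ is the solution of
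$$\operatorname{med}_{i\in\mathcal G_l}(z_i-a_i^{\rm T}b)=0,\qquad l=1,\dots,p,\tag{4}$$
which exists and is unique by Lemma 5. Let $\mathcal H$ be the set of the other $N=n-pn_0$ agents.

Let $\xi$ be uniform on the unit ball of $\mathbb R^p$. Let $\kappa_0$ be the maximum of the density of its first coordinate $\xi_1$, and let $\kappa_1=\mathbb E\{|\xi_1|\,\mathbb I(|\xi_1|>1/2)\}$. Define
$$\chi=2\sqrt p\,\|U^{-1}\|,\qquad A=10\sqrt p\,\chi+2\kappa_0+8/\kappa_1.$$
Given parameters $\rho$ and $\tau$, put
$$\eta=\rho/A,\qquad R=\tau/(\rho\eta),\qquad\Delta=R/\eta,\qquad D=(\sqrt p+8)\Delta.$$

---

**Algorithm 1: Truthful One-Step (TOS) Method**

**Input:** The reports $y$; a measurable map $\Psi:\mathbb R^{\mathcal H}\to\mathbb R^p$ that moves by at most $s>0$ when one argument is changed; parameters $\rho\in(0,1/3]$ and $\tau\ge2s$.

1. Compute the pilot $b$, and draw $c$ uniformly from $b+[0,\Delta]^p$.
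2. For $j\in\mathcal H$, let $e_j=y_j-X_j^{\rm T}c$. Call $j$ *near* if $|e_j|\le D|X_j|$, and *adjacent* if $D|X_j|<|e_j|\le2D|X_j|$.
3. Set $\tilde e_j=0$ if $j$ is near, and $\tilde e_j=e_j$ otherwise. Compute
$$T=c+\Psi(\tilde e),\qquad v=T-b,\qquad Q=\frac s\tau\big(\#\text{adjacent}-\#\text{near}\big).$$
4. Compute
$$w=(1-3\rho)\,(1-|Q|)_+\min\{1,\ \eta\log_+(\tau/|v|)\},\qquad R_Q=\big(6+\max\{-2,\min(Q,2)\}\big)R,$$
where the minimum in $w$ is $1$ if $v=0$.
5. Draw $\xi$ and, independently of it, select
$$W=\begin{cases}v&\text{with probability }w,\\ -wv/\rho+R\xi&\text{with probability }\rho,\\ 0&\text{with probability }1-w-2\rho,\\ R_Q\,\xi&\text{with probability }\rho.\end{cases}$$

**Output:** $\hat\theta=b+W$.

---

The first outcome in Step 5 returns the corrected estimate $T$, and the second restores the mean to $b$. The third returns the pilot itself, which keeps the pilot agents honest. The fourth widens when a near agent reports a distant value, and so deters her. The adjacent agents only serve to center $Q$.

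**Theorem 3 (Truthfulness of TOS).** Under (3), Algorithm 1 is truthful for every admissible input $(\Psi,s,\rho,\tau)$. For every $y$, we have $\mathbb E\hat\theta(y)=b$ and $|\hat\theta(y)-b|\le8R$.

It remains to choose the correction. Let $\mathbb H$ be the $L^2$ space of the standard normal law, and let $\varphi(e)\in\mathbb H$ be the function $\omega\mapsto\sin(\omega e)$. Let $\lambda=1/\log n$. With all sums over $j\in\mathcal H$, define
$$V(e)=\frac1N\sum_j\varphi(e_j)\otimes\varphi(e_j),\qquad\mu(e)=\frac1N\sum_j\varphi'(e_j),\qquad\alpha(e)=\{V(e)+\lambda\}^{-1}\mu(e),$$
$$\hat I(e)=\max\{\lambda,\langle\alpha(e),\mu(e)\rangle\},\qquad\hat\Sigma=\frac1N\sum_jX_jX_j^{\rm T}.$$
The function $\langle\alpha(e),\varphi(\cdot)\rangle$ is a ridge estimate of the score $\psi_f$, and it is obtained from an $N\times N$ linear system. The corresponding Newton step and its sensitivity bound are
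$$\Psi(e)=\frac{\hat\Sigma^{-1}}{N\hat I(e)}\sum_jX_j\langle\alpha(e),\varphi(e_j)\rangle,\qquad s=\frac{12\|\hat\Sigma^{-1}\|\max_i|X_i|}{\lambda^5N}.\tag{5}$$

**Theorem 4 (Asymptotic efficiency of TOS).** Suppose that the covariates satisfy
$$\frac1n\sum_{i=1}^nX_iX_i^{\rm T}\to\Sigma\succ0,\qquad\max_{i\le n}|X_i|=n^{o(1)}.\tag{6}$$
Let $n_0$ be the least odd integer not below $n^{9/10}$. For large $n$, run Algorithm 1 with the groups of Lemma 4, the correction (5), $\tau=\max\{n^{-2/5},2s\}$ and $\rho=\min\{1/3,40A/\log n\}$. This mechanism is truthful. Under model (1), for every $f\in\mathcal F$ and every $\theta^*$,
$$\sqrt n(\hat\theta-\theta^*)=\frac{\Sigma^{-1}}{I_f\sqrt n}\sum_{i=1}^nX_i\psi_f(\epsilon_i)+o_{\mathbb P}(1)\ \xrightarrow{d}\ \mathcal N\big(0,\Sigma^{-1}/I_f\big).$$
Moreover, $\hat I(\tilde e)\to I_f$ in probability.

Condition (6) holds almost surely for i.i.d. covariates with all moments finite and a nonsingular second moment matrix. The mechanism does not depend on $f$. For Gaussian noise it agrees with least squares up to $o_{\mathbb P}(n^{-1/2})$, whereas LAD needs $\pi/2$ times as many agents for confidence intervals of the same length. Since $\hat I$ is consistent, Wald intervals are valid.

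**Remark 2.** The law of $\hat\theta-\theta^*$ does not depend on $\theta^*$, so the convergence is uniform and involves no superefficiency. The TOS method also makes no use of huge rare outputs. On every data set, its output is within $8R=O(n^{-2/5}\log^2n)$ of the pilot.

**Remark 3.** As with the median, many agents are indifferent among several reports. To make honesty strictly optimal, output $X_iy_i/|X_i|^2$ for a uniformly random $i$ with probability $1/n$. This does not affect the limit laws.

## 4 Conclusions and Future Work

Dominant-strategy truthfulness without payments costs no asymptotic efficiency in linear regression with noise in $\mathcal F$, even when the noise law is unknown. For a Gaussian mean, the median is an asymptotically minimax truthful estimator under the loss $|\cdot|^q$ exactly when $q\ge1$.

Our mechanisms assume that agents minimize expected absolute error, and our lower bound is proved for the location model only. The TOS method returns the corrected estimate with probability at most $1-3\rho$, where $\rho$ has order $1/\log n$, and its constants grow quickly with $p$. Theorem 4 is therefore an asymptotic statement rather than a practical recommendation. Faster convergence and a diverging dimension are natural next steps.

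# Appendix

## A Proof of Theories for SM Estimator

### A.1 Technical Lemmas

Let $\mu_-$ and $\mu_+$ be the averages of the $k$ smallest and the $k$ largest reports. Put $t=(\mu_++\mu_-)/2$ and $d=(\mu_+-\mu_-)/2$. Since $\mu_-\le m\le\mu_+$, we have $|t-m|\le d$. Let $M$ be the number of reports in the closed interval between $t$ and $m$.

**Lemma 1 (Shape of the lottery).** For every $y$, the SM estimator has mean $m$ and cost curve (2). Moreover:

(a) If $|t-m|\le(1-\rho)d$, then $\mathbb P(|\hat\theta-t|\ge h)\le\rho+M|t-m|/(kh)$ for every $h>0$.

(b) $\mathbb P(|\hat\theta-m|>2|t-m|)\le\rho$, and $|\hat\theta-m|\le2d/\rho$ always.

*Proof.* By construction, $\mathbb E|\hat\theta-z|-C_y(z)$ has no breakpoints, so it is affine. We have $C_y(z)=|z-m|$ for large $|z|$. Hence this affine function equals $m-\mathbb E\hat\theta$ for large positive $z$ and $\mathbb E\hat\theta-m$ for large negative $z$. It must therefore vanish.

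(a) The identity $u_+=u+(-u)_+$ gives
$$H_y^-(z)=d+(z-t)+\frac1k\sum_{j\le k}(y_{(j)}-z)_+,\qquad H_y^+(z)=d-(z-t)+\frac1k\sum_{j>n-k}(z-y_{(j)})_+.$$
Only reports between $z$ and $m$ contribute to the two sums. Thus $C_y(t\pm h)\ge(1-\rho)(d+h)$ and, under the hypothesis, $C_y(t)\le(1-\rho)(d+M|t-m|/k)$. The claim follows from
$$C_y(t+h)+C_y(t-h)-2C_y(t)=2\,\mathbb E(h-|\hat\theta-t|)_+\le2h\,\mathbb P(|\hat\theta-t|<h).$$

(b) For $z\ge m$, we have $H_y^-(z)=z-\mu_-$ and $H_y^+(z)\le\mu_+-m$. So for $z\ge m+2|t-m|$,
$$C_y(z)=\max\{z-m,\ (1-\rho)(z-\mu_-)\}.$$
The right side has one breakpoint. It has mass $\rho/2$ and lies at $z-m=(1-\rho)(m-\mu_-)/\rho\le2d/\rho$. The left tail is symmetric. ∎

**Lemma 2 (Local asymptotic minimax bound; van der Vaart, 1998, Theorem 8.11).** Let a one-parameter family be differentiable in quadratic mean at $0$, with Fisher information $I>0$. For all possibly randomized estimators $g_n$ based on $n$ i.i.d. observations, and every nondecreasing $\ell\ge0$,
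$$\lim_{K\to\infty}\liminf_{n\to\infty}\sup_{|\theta|\le K/\sqrt n}\mathbb E_\theta\,\ell(\sqrt n|g_n-\theta|)\ge\mathbb E\,\ell(|Z|/\sqrt I).$$

A location family with $I_f<\infty$ is differentiable in quadratic mean, with score $\psi_f$. So is its image under a measurable map, and the new score is the conditional expectation of the old one (Le Cam and Yang, 1988).

**Lemma 3 (Domination by an estimator of clipped data).** Fix $\delta>0$, and let $[y]$ denote $y$ with each coordinate clipped to $[-\delta,\delta]$. For every truthful location estimator with cost curves $C_y$, there is a function $g$ such that
$$C_y(z)\ge|g([y])-z|\qquad\text{for all }y\in\mathbb R^n\text{ and }|z|\le\delta.$$

*Proof.* Each $C_y$ is $1$-Lipschitz, so $z-C_y(z)$ and $z+C_y(z)$ are nondecreasing in $z$. Also,
$$z-C_y(z)\le\mathbb E\hat\theta(y)\le z+C_y(z).$$

Suppose that $[y']=[y'']$. Define $y$ by $y_i=y_i''$ if $y_i'\ge\delta$, and $y_i=y_i'$ otherwise. Then $y$ differs from $y'$ only where $y_i\ge\delta$, and from $y''$ only where $y_i\le-\delta$.

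Let $t_1\ge\dots\ge t_J$ be the coordinates of $y$ that are at least $\delta$, and put $t_{J+1}=\delta$. Change these coordinates, in this order, to their values in $y'$. This gives profiles $y=y^0,y^1,\dots,y^J=y'$. Truthfulness for the agent with label $t_j$, followed by monotonicity, yields
$$t_j-C_{y^{j-1}}(t_j)\ \ge\ t_j-C_{y^j}(t_j)\ \ge\ t_{j+1}-C_{y^j}(t_{j+1}).$$
Chaining these inequalities gives $\mathbb E\hat\theta(y)\ge\delta-C_{y'}(\delta)$. The mirror argument gives $\mathbb E\hat\theta(y)\le-\delta+C_{y''}(-\delta)$.

Now define $g(u)=\sup\{\delta-C_{y'}(\delta):[y']=u\}$. As a supremum of a Borel function over fibers, it is universally measurable. The last two inequalities show that, for every $y$ and $|z|\le\delta$,
$$z-C_y(z)\le\delta-C_y(\delta)\le g([y])\le-\delta+C_y(-\delta)\le z+C_y(z).\qquad∎$$

### A.2 Proofs of the Results in Section 2.2

*Proof of Theorem 1.* Fix an agent $i$ and put $z=y_i$. The number $H_y^-(z)$ is the average of the $k$ largest values among $(z-y_j)_+$, $1\le j\le n$. Her own value is zero when she is honest and nonnegative otherwise, so lying cannot decrease $H^-_y(z)$. The same holds for $H^+_y(z)$. Nor can she move the order statistic $m$ toward $z$. Hence lying cannot decrease (2), and the estimator is truthful.

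We have $t=\bar y$ for even $n$, and $t=\bar y+(\bar y-m)/(n-1)$ for odd $n$. Both $\bar y$ and $m$ equal $\theta^*+O_{\mathbb P}(n^{-1/2})$. Therefore
$$t-\bar y=o_{\mathbb P}(n^{-1/2}),\qquad|t-m|=O_{\mathbb P}(n^{-1/2}),\qquad M/k=o_{\mathbb P}(1).$$
Furthermore, $d=(2k)^{-1}\sum_j|y_j-m|\to\mathbb E|y_1-\theta^*|>0$ in probability. Lemma 1(a) with $h=\varepsilon/\sqrt n$ now shows that $\mathbb P(\sqrt n|\hat\theta-t|\ge\varepsilon)\to0$ for every $\varepsilon>0$. ∎

*Proof of Theorem 2.* Fix a small $\delta>0$. One clipped observation has Fisher information at $\theta=0$ equal to
$$I_\delta=\int_{-\delta}^{\delta}\psi_f^2f+\frac{2f(\delta)^2}{\mathbb P(\epsilon_1\ge\delta)},$$
which tends to $4f(0)^2$ as $\delta\to0$.

(a) Let $g_n$ be given by Lemma 3. By convexity, $\ell(u)=\int_{[0,\infty)}(u-x)_+\,\nu(dx)$ for some measure $\nu$. Let $\ell_L$ be the same integral over $[0,L]$. We use the identity
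$$(|u|-x)_+=\tfrac12\big(|u-x|+|u+x|\big)-x.$$
Apply Lemma 3 at $z=\theta\pm x/\sqrt n$ and integrate over $x\in[0,L]$. Whenever $|\theta|+L/\sqrt n\le\delta$, this gives
$$\mathbb E_\theta\,\ell(\sqrt n|\hat\theta_n-\theta|)\ge\mathbb E_\theta\,\ell_L(\sqrt n|\hat\theta_n-\theta|)\ge\mathbb E_\theta\,\ell_L(\sqrt n|g_n([y])-\theta|).$$
Lemma 2, applied to the clipped observations, gives the lower bound $\mathbb E\ell_L(|Z|/\sqrt{I_\delta})$. Let $L\to\infty$ and then $\delta\to0$, using monotone convergence and Fatou's lemma.

(b) Apply Lemma 3 to each deterministic mechanism in the mixture, at $z=\theta$. For $|\theta|\le\delta$, we obtain $|\hat\theta_n-\theta|\ge|g_n([y])-\theta|$ pointwise, where $g_n$ is now randomized. Apply Lemma 2 and let $\delta\to0$. ∎

*Proof of Corollary 1.* The lower bounds follow from Theorem 2 and, for truthful estimators with $q<1$, from Lemma 2 applied to the full data.

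For the upper bounds, let $\Phi$ be the standard normal distribution function. Chernoff's bound gives
$$\mathbb P(|m-\theta|>u)\le2\{4\Phi(u)(1-\Phi(u))\}^{n/2}\le2e^{-nu^2/4}.$$
So every absolute moment of $\sqrt n(m-\theta)$ converges to that of $\mathcal N(0,\pi/2)$, and the median attains $(\pi/2)^{q/2}\mathbb E|Z|^q$.

Next take the SM estimator with $\rho=e^{-n}$. For $q<1$, Lemma 1(b) gives
$$\mathbb E|\sqrt n(\hat\theta-m)|^q\le\mathbb E(2\sqrt n|t-m|)^q+n^{q/2}\rho^{1-q}\,\mathbb E(2d)^q=O(1).$$
Since this holds for every $q<1$, the variables $|\sqrt n(\hat\theta-\theta)|^q$ are uniformly integrable for every $q<1$. By Theorem 1, the risk tends to $\mathbb E|Z|^q$. Both estimators are equivariant, so their risks do not depend on $\theta$. ∎

## B Proof of Theories for TOS Method

### B.1 Technical Lemmas

**Lemma 4 (Existence of the groups).** Assume (6) and $n_0=O(n^{9/10})$. Let $\Lambda$ be the least eigenvalue of $\Sigma$. For large $n$, there are a matrix $U$ and groups satisfying (3) such that $\|U^{-1}\|=O(1)$ and $|X_i|^2\ge\Lambda/4$ for all group members.

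*Proof.* Put $c_0=\{\Lambda/(4\operatorname{tr}\Sigma)\}^{1/2}$ and $K_0=p^{(p-1)/2}c_0^{-p}$. Partition the unit sphere into finitely many cells of diameter at most $1/(2\sqrt pK_0)$. Discard the indices with $|X_i|^2<\Lambda/4$. Then discard those whose cell contains fewer than $n_0$ of the remaining directions $a_i$.

For a unit vector $x$, these two steps reduce $n^{-1}\sum_i(x^{\rm T}X_i)^2$ by at most $\Lambda/4+n^{-1/10+o(1)}$. For large $n$, at least $\Lambda/2$ remains, while $n^{-1}\sum_i|X_i|^2\le2\operatorname{tr}\Sigma$. So some retained direction has $|x^{\rm T}a_i|\ge c_0$.

Choose $u_1,\dots,u_p$ among the retained directions in this way, each time with $x$ orthogonal to the earlier choices. Then $|\det U|\ge c_0^p$ and $\|U\|\le\sqrt p$, so $\|U^{-1}\|\le K_0$. Let $\mathcal G_l$ consist of $n_0$ retained indices from the cell of $u_l$. The bound on the diameter gives (3). The $p$ cells are distinct, because $|U^{-\rm T}(u_l-u_{l'})|_1=2$ for $l\ne l'$. ∎

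**Lemma 5 (Properties of the pilot).** Under (3), the system (4) has a unique solution. Moreover:

(a) Suppose that a group member $i$ changes the pilot from $b$ to $b'$ by lying. With $z_i$ her true value, put $r=z_i-a_i^{\rm T}b$ and $r'=z_i-a_i^{\rm T}b'$. Then $rr'\ge0$ and $|b'-b|\le\chi(|r'|-|r|)$.

(b) Under model (1) with $f\in\mathcal F$, and with the groups of Lemma 4, $|b-\theta^*|=O_{\mathbb P}(n_0^{-1/2})$.

*Proof.* Put $\beta=Ub$, and put $d_i=U^{-\rm T}(a_i-u_l)$ for $i\in\mathcal G_l$. Then $a_i^{\rm T}b=\beta_l+d_i^{\rm T}\beta$, so (4) reads
$$\beta_l=\operatorname{med}_{i\in\mathcal G_l}(z_i-d_i^{\rm T}\beta),\qquad l=1,\dots,p.\tag{7}$$
The right side is a contraction in $|\cdot|_\infty$ with factor $1/2$. This gives existence and uniqueness.

(a) Let $i\in\mathcal G_l$ and $x=U(b'-b)\ne0$. For $l'\ne l$, equation (7) gives $|x_{l'}|\le|x|_\infty/2$. Hence $|x_l|=|x|_\infty$, and by symmetry we may assume that $x_l>0$. Every fitted value $a_j^{\rm T}b$ in $\mathcal G_l$ then rises by at least $x_l/2$.

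Before the lie, a majority of $\mathcal G_l$ had nonpositive residuals. If $i$ were not among them, all of them would have negative residuals afterwards, contradicting (4). So $r\le0$ and $r'\le r-x_l/2$. Finally, $|b'-b|\le\sqrt p\,\|U^{-1}\|x_l\le\chi(|r'|-|r|)$.

(b) By (7),
$$|U(b-\theta^*)|_\infty\le2\max_l\big|\operatorname{med}_{i\in\mathcal G_l}(\epsilon_i/|X_i|)\big|\le\frac4{\sqrt\Lambda}\max_l\big|\operatorname{med}_{i\in\mathcal G_l}\epsilon_i\big|.$$
The last expression is $O_{\mathbb P}(n_0^{-1/2})$ because $f$ is continuous and $f(0)>0$. ∎

**Lemma 6 (Properties of the correction).**

(a) If $\lambda\le1$, then changing one argument moves the map $\Psi$ in (5) by at most $s$.

(b) For $f\in\mathcal F$, put $V_0=\mathbb E\,\varphi(\epsilon_1)\otimes\varphi(\epsilon_1)$, $\mu_0=\mathbb E\varphi'(\epsilon_1)$ and $\alpha_0=(V_0+\lambda)^{-1}\mu_0$. As $\lambda\to0$, the function $\psi_\lambda=\langle\alpha_0,\varphi(\cdot)\rangle$ tends to $\psi_f$ in $L^2(f)$, and $I_\lambda=\langle\alpha_0,\mu_0\rangle$ tends to $I_f$.

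*Proof.* (a) We have $\|\varphi\|\le1$, $\|\varphi'\|\le1$ and $\|\alpha\|\le1/\lambda$. One change moves each of $V$ and $\mu$ by at most $2/N$. It therefore moves $\alpha$ by at most $4/(\lambda^2N)$, and $\hat I$ by at most $6/(\lambda^2N)$.

Let $B=\max_i|X_i|$. The vector $N^{-1}\sum_jX_j\langle\alpha,\varphi(e_j)\rangle$ has norm at most $B/\lambda$ and moves by at most $6B/(\lambda^2N)$. Since $\hat I\ge\lambda$, its quotient by $\hat I$ moves by at most $12B/(\lambda^5N)$.

(b) The operator $Jh=\langle h,\varphi(\cdot)\rangle$ maps $\mathbb H$ into the odd functions of $L^2(f)$. We have $V_0=J^*J$, and integration by parts gives $\mu_0=J^*\psi_f$. Thus
$$\psi_\lambda=JJ^*(JJ^*+\lambda)^{-1}\psi_f.$$
If $u$ is odd and $J^*u=0$, then the integrable odd function $uf$ has zero Fourier transform, so $u=0$ in $L^2(f)$. Hence $JJ^*$ is injective, and the spectral theorem gives $\psi_\lambda\to\psi_f$. Finally, $I_\lambda=\int\psi_\lambda\psi_ff\to I_f$. ∎

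### B.2 Proofs of the Results in Section 3

*Proof of Theorem 3.* For any values of $v$ and $Q$, we have $\mathbb EW=0$. If $w>0$, then $|v|<\tau$, so
$$w|v|/\rho\le\tau/\rho=\eta R\le R.$$
Hence the first three outcomes have norm at most $2R$ whenever they have positive probability. The fourth has norm at most $8R$. This proves the last sentence of the theorem.

Fix an agent, let $a$ be her direction, and divide her cost by the norm of her covariate. Let $r=z-a^{\rm T}b$, where $z$ is her true normalized label. For $x>0$, define
$$h_x(r)=\mathbb E|r-x\xi_1|=\mathbb E\max\{|r|,x|\xi_1|\}.$$
In $r$, this function is even, convex and $1$-Lipschitz, and its derivative $h_x'$ is $(2\kappa_0/x)$-Lipschitz. In $x$, it is nondecreasing, with slope at least $\kappa_1$ when $x\ge2|r|$. Given $c$, her cost is $G+\rho h_{R_Q}(r)$, where
$$G=w|r-a^{\rm T}v|+\rho\,h_R(r+wa^{\rm T}v/\rho)+(1-w-2\rho)|r|.\tag{8}$$
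We will use the following bounds, which hold almost everywhere:
$$|\partial G/\partial w|\le2|v|,\qquad|v|\cdot\big|\partial w/\partial|v|\big|\le\eta,\qquad|v|\cdot|\partial w/\partial Q|\le\tau.\tag{9}$$

*Case 1: the agent is in $\mathcal H$.* Her report affects neither $b$ nor $c$, so we condition on both.

Suppose first that her true label is not near. Then $|r|>D-\sqrt p\Delta\ge8R$. Since $|W|\le8R$ and $\mathbb EW=0$, her cost is $|r|$ whatever she reports.

If her true label and her report are both near, the lottery does not change.

It remains to consider a near agent whose report is not near. This moves $v$ by at most $s$ and raises $Q$ to a value $Q'$ with
$$s/\tau\le Q'-Q\le2s/\tau\le1.$$
In particular, the term $\rho h_{R_Q}(r)$ does not decrease. There are three possibilities.

- If $|r|\ge2R$, then $G=(1-\rho)|r|$ both before and after the lie.
- If $|Q|\ge1$ and $|Q'|\ge1$, then $w=0$ both before and after, so $G$ is unchanged.
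- Otherwise, $|r|<2R$ and $Q,Q'\in[-2,2]$. By (8) and (9), $G$ is $(2+2\eta)$-Lipschitz in $v$ and $2\tau$-Lipschitz in $Q$, so it falls by at most $8s$. Since $R_Q\ge4R>2|r|$, the term $\rho h_{R_Q}(r)$ rises by at least $\rho\kappa_1Rs/\tau=\kappa_1s/\eta\ge8s$.

She does not gain in any of these situations.

*Case 2: the agent is in a pilot group.* Her report matters only through the pilot. Let her lie move it from $b$ to $b'\ne b$, and put $\gamma=|r'|-|r|>0$ as in Lemma 5(a). Once $c$ is fixed, so are $T$ and $Q$. Let $F_c(x)$ be her cost when Steps 4 and 5 are run with this $T$ and $Q$, with pilot $x$, and with $v=T-x$.

Move the pilot along $b_t=b+t(b'-b)$ for $0\le t\le1$, and use dots for derivatives in $t$. By Lemma 5(a), there is a sign $\varsigma$ such that the residual $r_t$ satisfies $\varsigma r_t\ge0$ and $\dot r_t=\varsigma\gamma$. Also $a^{\rm T}\dot v=\varsigma\gamma$, so $r_t-a^{\rm T}v$ is constant, and $|\dot v|\le\chi\gamma$. The function $t\mapsto F_c(b_t)$ is Lipschitz, and for almost every $t$,
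$$\frac{d}{dt}F_c(b_t)=\dot w\,\frac{\partial G}{\partial w}+(\rho+w)\,\varsigma\gamma\,h_R'(r_t+wa^{\rm T}v/\rho)+(1-w-2\rho)\gamma+\rho\,\varsigma\gamma\,h'_{R_Q}(r_t).$$
We bound the four terms in turn.

- The first is at least $-2\eta\chi\gamma$, by (9).
- The second is at least $-2\kappa_0\eta\gamma$, because $\varsigma h_R'(r_t)\ge0$, $w|v|/\rho\le\eta R$ and $\rho+w\le1$.
- The third is at least $\rho\gamma$, because $w\le1-3\rho$.
- The fourth is nonnegative.

Thus, for every $c$,
$$F_c(b')-F_c(b)\ge\gamma(\rho-2\eta\chi-2\kappa_0\eta).$$

The lie also changes the law of $c$, by at most $\sqrt p\,|b'-b|/\Delta\le\sqrt p\,\chi\gamma/\Delta$ in total variation. For every $c$, Jensen's inequality and $|W|\le8R$ give $|r'|\le F_c(b')\le|r'|+8R$. This change therefore lowers her expected cost by at most $8R\sqrt p\,\chi\gamma/\Delta=8\sqrt p\,\chi\eta\gamma$. In total, the lie raises her expected cost by at least
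$$\gamma\big\{\rho-\eta(2\chi+2\kappa_0+8\sqrt p\,\chi)\big\}\ge\gamma(\rho-A\eta)=0.\qquad∎$$

*Proof of Theorem 4.* Truthfulness follows from Theorem 3 and Lemma 6(a).

By (6), $\hat\Sigma\to\Sigma$, and by Lemma 4, $A=O(1)$. So for large $n$ we have $s=n^{-1+o(1)}$, $\tau=n^{-2/5}$ and $\eta=40/\log n$. Each of $R$, $\Delta$ and $D$ is $n^{-2/5+o(1)}$. By Lemma 5(b),
$$\delta:=c-\theta^*=\tilde O_{\mathbb P}(n^{-2/5}).$$
The vector $\delta$ is independent of $(\epsilon_j)_{j\in\mathcal H}$.

*Step 1: the counts.* The Cauchy–Schwarz inequality gives $\sup f\le\int|f'|\le I_f^{1/2}$, and then $|f(x)-f(x')|\le I_f^{3/4}|x-x'|^{1/2}$. Condition on $c$. The near and adjacent ranges of agent $j$ have equal length and lie in one interval of length $4D|X_j|$. Their probabilities are therefore $O(D|X_j|)$ and differ by $O((D|X_j|)^{3/2})$. By Markov's and Chebyshev's inequalities,
$$\#\text{near}=\tilde O_{\mathbb P}(n^{3/5}),\qquad Q=\frac s\tau\,\tilde O_{\mathbb P}\big(nD^{3/2}+\sqrt{nD}\big)=\tilde O_{\mathbb P}(n^{-1/5}).\tag{10}$$

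*Step 2: expansion of $T$.* Write $\tilde e_j=\epsilon_j-X_j^{\rm T}\delta-\zeta_j$, where $\zeta_j=e_j\,\mathbb I(j\text{ is near})$. From $|\zeta_j|\le D|X_j|$ and (10),
$$\max_j|\tilde e_j-\epsilon_j|=\tilde O_{\mathbb P}(n^{-2/5}),\qquad\frac1N\sum_j|\zeta_j|=\tilde O_{\mathbb P}(n^{-4/5}).$$
The maps $\varphi$, $\varphi'$ and $\varphi''$ are bounded in $\mathbb H$. Averages of independent centered Hilbert space variables of norm $n^{o(1)}$ are $\tilde O_{\mathbb P}(n^{-1/2})$, by their second moments. It follows that $V(\tilde e)-V_0$ and $\mu(\tilde e)-\mu_0$ are $\tilde O_{\mathbb P}(n^{-2/5})$. Since $1/\lambda=\log n$ and $I_\lambda\to I_f>0$,
$$\|\alpha(\tilde e)-\alpha_0\|+|\hat I(\tilde e)-I_\lambda|=\tilde O_{\mathbb P}(n^{-2/5}).\tag{11}$$
In particular, $\hat I(\tilde e)\to I_f$ in probability.

A second-order Taylor expansion of $\varphi$, together with the same bounds, gives
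$$\frac1N\sum_jX_j\otimes\varphi(\tilde e_j)=\frac1N\sum_jX_j\otimes\varphi(\epsilon_j)-(\hat\Sigma\delta)\otimes\mu_0+\tilde O_{\mathbb P}(n^{-4/5}).\tag{12}$$
By the symmetry of $f$, $\mathbb E\varphi(\epsilon_j)=0$, so the left side of (12) is $\tilde O_{\mathbb P}(n^{-2/5})$. By (11), replacing $\alpha$ and $\hat I$ in (5) by $\alpha_0$ and $I_\lambda$ therefore costs only $\tilde O_{\mathbb P}(n^{-4/5})$. After this replacement, the middle term of (12) contributes exactly $-\delta$ to $\Psi(\tilde e)$. Hence
$$T-\theta^*=\frac{\hat\Sigma^{-1}}{I_\lambda N}\sum_{j\in\mathcal H}X_j\psi_\lambda(\epsilon_j)+\tilde O_{\mathbb P}(n^{-4/5}).$$

Both $\psi_\lambda(\epsilon_j)$ and $\psi_f(\epsilon_j)$ have mean zero. By Lemma 6(b) and a variance computation, we may replace $\psi_\lambda$ by $\psi_f$ at a cost of $o_{\mathbb P}(n^{-1/2})$. We may add the terms of the pilot agents at the same cost, because $n_0\max_i|X_i|^2=o(n)$. Therefore
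$$\sqrt n(T-\theta^*)=\frac{\Sigma^{-1}}{I_f\sqrt n}\sum_{i=1}^nX_i\psi_f(\epsilon_i)+o_{\mathbb P}(1).$$
By (6) and Lindeberg's theorem, this converges in law to $\mathcal N(0,\Sigma^{-1}/I_f)$.

*Step 3: the output equals $T$ with probability tending to one.* By Step 2 and Lemma 5(b), $|v|=O_{\mathbb P}(n^{-9/20})$. This is of smaller order than $\tau e^{-1/\eta}=n^{-17/40}$. So the minimum in the definition of $w$ equals $1$ with probability tending to one. Together with (10) and $\rho\to0$, this shows that $w\to1$ in probability. Thus $\mathbb P(\hat\theta=T)\ge\mathbb Ew\to1$, and the expansion of $T$ holds for $\hat\theta$. ∎
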